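\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{cor}{\bf Corollary}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{^\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\PC}{{}^{\mathcal C}}

\title{\LARGE \bf
Asymptotically Exact Landmark Position Estimation Using IMU and Bearing Measurements with Gaussian Noise of Any Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether an inertial measurement unit (IMU) and a monocular camera determine the positions of static landmarks exactly when the sensor noise never vanishes. We assume known correspondences and an unknown motion that is independent of the noise, has bounded rates and ranges, and is exciting on a positive fraction of the time windows. First, for Gaussian gyro, accelerometer and pixel noise and Gauss--Markov IMU biases, with known statistics and of any size, we construct a recursive estimator that converges almost surely to the true metric map and needs no initial guess. Its error decays at the optimal rate $t^{-1/2}$. The estimator adds simulated imaginary noise to the measurements and averages closed-form window solutions with determinant weights. Next, we show that a batch version also recovers unknown constant IMU biases and an unknown pixel variance, provided that the noise-free data are redundant and determine these biases with a margin. Finally, we prove that odometry behaves differently: if landmarks are never revisited and the gyro is sufficiently noisy, no estimator keeps the worst-case altitude error of order $t^{1/2}$.
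\end{abstract}

\section{Introduction}

Vehicles that operate without satellite positioning often rely on an IMU and a single camera to build a metric map. New noise enters at every instant, so one cannot expect the error in the current pose to vanish. The landmarks, however, do not move and are observed again and again. It is therefore a basic question of simultaneous localization and mapping (SLAM) whether the error in the map tends to zero. For a linear Gaussian model, the answer is positive for the relative map \cite{dissanayake}. The visual-inertial problem is far from that model: the gyro noise multiplies the state, the camera does not measure depth, and the scale is available only through a noisy accelerometer.

The analysis of extended Kalman filters for SLAM has concentrated on their covariance matrices and on the unobservable directions of their linearizations \cite{huang,barrau}. Deterministic observers have been developed to obtain non-local guarantees \cite{lourenco,yi}. Wang and Tayebi \cite{wang} observed that the landmark positions, velocity and gravity, expressed in the body frame, obey a linear time-varying (LTV) system. Under persistency of excitation (PE) of the bearings, they obtained a globally exponentially stable observer and recovered many unknown landmarks from three known ones. Recent work has extended this line to odometry and to observers of reduced order \cite{boughellaba,abi,bouazza}. These convergence theorems concern noise-free measurements. When the output matrix is built from noisy bearings, such linear estimators are known to be biased \cite{aidala}, and averaging over time does not remove a bias.

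Statistical methods have not closed this gap. Joint estimation of the map and the trajectory, as in \cite{forster}, introduces new unknowns with every frame. This is the setting of Neyman and Scott \cite{neyman}, in which maximum likelihood can converge to a wrong value. Recursive likelihood methods \cite{olsson} use a probabilistic model of the motion. Bias-eliminated estimators in vision \cite{zeng} converge as the number of points per image grows. To our knowledge, no estimator has been proved to converge to the true map for a fixed set of landmarks, an unmodeled motion and persistent noise in all three sensors.

In the present work, we construct such an estimator. It applies to Gaussian noise of any known intensity, including Gauss--Markov IMU biases, when the correspondences are known and the motion is independent of the noise. Besides boundedness, it needs only an excitation condition that is implied by the sampled form of the PE condition of \cite{wang}. The map converges almost surely, with an error of the optimal order $t^{-1/2}$ (Theorem~\ref{thm:map}, Corollary~\ref{cor:map} and Proposition~\ref{prop:rate}). Under an identifiability condition on the noise-free problem, constant IMU biases and the pixel variance may be unknown as well (Theorem~\ref{thm:blind}). This behavior at all noise levels is not a general consequence of observability. For landmarks that are never revisited and a sufficiently noisy gyro, the random-walk drift suggested by linearization is unattainable (Theorem~\ref{thm:odo}).

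Several ingredients are borrowed. The window equations are those of \cite{wang} and of closed-form initialization \cite{martinelli}. Multiplication by an adjugate is used in \cite{aranovskiy}, and determinant weights in \cite{derezinski}. Imaginary noise was introduced for measurement error models by Stefanski \cite{stefanski,novick}. Estimation of a variance from the singularity of a corrected moment matrix follows \cite{kukush}. The lower bound for odometry adapts the use of two nearly indistinguishable priors in \cite{lepski}. The main new step is to eliminate the unknown motion by an identity that is polynomial in the preintegrated data, and to show that imaginary noise makes such identities exactly unbiased through the rigid-body dynamics.

\section{Mathematical Preliminaries}
\subsection{Notations and Definitions}
We write $e_1,e_2,e_3$ for the canonical basis of $\R^3$ and $x^\times$ for the matrix with $x^\times y=x\times y$. For a unit vector $z$, let $\pi(z)=I_3-zz\T$. The adjugate of a square matrix $W$ satisfies $\adj(W)W=\det(W)I$. The imaginary unit is $\jj$. Transposes, cross products and determinants of complex arrays are taken \emph{without conjugation}. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $\|Z\|_r=(\E\|Z\|^r)^{1/r}$ for a random variable $Z$.

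The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constants in the assumptions and in the sensor model, the window length, the number of landmarks and the polynomial under consideration. They depend neither on the number $n$ of windows nor on the noise level $\sigma\le\bar\sigma$ defined below.

\section{Problem Formulation}

\subsection{Kinematic Model}
A rigid body with attitude $R\in\mathbb{SO}(3)$, position $p$ and body-frame velocity $v$ moves according to
\begin{equation}\label{eqn:kin}
\dot R=R\omega^\times,\quad \dot p=Rv,\quad \dot v=-\omega^\times v+\eta+a,
\end{equation}
where $\eta=R\T g$ and the constant gravity vector $g$ may be unknown. The input $u=(\omega,a)\in\R^6$ is piecewise continuous. For a static landmark $p_i$, let
\[
q_i=R\T(p_i-p),\qquad \PC p_i=R_c\T(q_i-p_c)
\]
be its body-frame and camera-frame positions, where $(R_c,p_c)$ is the known pose of the camera on the body. Its normalized image point and its inertial bearing are
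\[
m_i=\frac{\PC p_i}{e_3\T\,\PC p_i},\qquad z_i'=\frac{RR_cm_i}{\|m_i\|}.
\]

\subsection{IMU and Monocular Measurements}
The IMU provides the process $Y$ given by
\begin{equation}\label{eqn:imu}
dY=(u+b+\beta)\,dt+dw .
\end{equation}
Here $b$ is a constant bias and $w$ is a Brownian motion with covariance $S_wt$. The Gauss--Markov bias $\beta$, which may be absent, consists of independent, centered, stationary Ornstein--Uhlenbeck processes with time constants at most $\bar\tau$.

The camera takes a frame every $h$ seconds. For each landmark $i$ seen in a frame, it returns the label $i$ and the point $m_i+\varepsilon$, where $\varepsilon$ is centered Gaussian with covariance $s\diag(1,1,0)$. The processes $w$, $\beta$ and all pixel errors are mutually independent. Let $\sigma^2$ bound $s$, the eigenvalues of $S_w$ and the variances of $\beta$. We fix an \emph{arbitrary} finite $\bar\sigma\ge\sigma$.

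A \emph{scene} consists of the motion, the landmarks and the list of frames in which each landmark is seen. It is deterministic and, apart from that list, unknown. A random scene that is independent of the noise is handled by conditioning.

\begin{assum}\label{as:bound}
There is a constant $\bar c$ that bounds $\|\omega\|$, $\|a\|$, $\|v\|$ and $\|g\|$. Whenever landmark $i$ is seen, $\|\PC p_i\|\le\bar c$ and $e_3\T\,\PC p_i\ge1/\bar c$.
\end{assum}

Let $T$ be a multiple of $h$. Window $k$ is the interval $[kT,(k+1)T)$, and its frames are taken at $kT+\tau_l$ with $\tau_l=lh$. Fix a set $\II$ of $N$ landmarks. Let $\mathcal O_k$ contain the pairs $(i,l)$ such that $i\in\II$ is seen in frame $l$ of window $k$, and write $m_{il}$, $z'_{il}$, $\varepsilon_{il}$ for the corresponding values. Given $\mu_o>0$, we call the window \emph{exciting} for $\II$ if
\begin{equation}\label{eqn:exc}
\sum_{(i,l)\in\mathcal O_k}\!\big\|\pi(z'_{il})\big(x_i-\tau_lx_v-\tfrac12\tau_l^2x_\eta\big)\big\|^2\ge\mu_o\|x\|^2
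\end{equation}
for all $x=((x_i)_{i\in\II},x_v,x_\eta)\in\R^{3N+6}$.

\begin{assum}\label{as:exc}
There exist $\mu_o,\kappa>0$ and $n_0\ge1$ such that, for every $n\ge n_0$, at least $\kappa n$ of the first $n$ windows are exciting for $\II$.
\end{assum}

The next lemma is a sampled, quantitative form of \cite[Lemma~1]{wang}.

\begin{lem}\label{lem:pe}
Let $\delta$ be a multiple of $h$, let $\mu>0$ and let $T\ge16\delta\sqrt{\delta/(h\mu)}$. Suppose that, for every $i\in\II$ and every block of $\delta/h$ consecutive frames in window $k$, the sum of $\pi(z'_{il})$ over the frames in which $i$ is seen is at least $\mu I_3$. Then the window is exciting, with $\mu_o$ depending only on $\mu$ and $T$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:pe}.
\end{proof}

\begin{rem}
Assumption~\ref{as:exc} allows the vehicle to hover, or to lose the landmarks, during a large fraction of the time. No two landmarks need ever appear in the same frame, and the estimator is not told which windows are exciting.
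\end{rem}

Let $x=((q_i)_{i\in\II},v,\eta)$ be the state used in \cite{wang}. An \emph{invariant} of $\II$ is a real polynomial $f$ of degree $d\ge1$ whose value $\theta=f(x(t))$ is constant in time. Examples are the inner and triple products of the differences $q_i-q_{i'}$, which determine the metric map up to a rigid motion, and the products $\eta\T(q_i-q_{i'})$ and $\eta\T\eta$. Our objective is to estimate the invariants, and from them the positions $p_i$, with an error that tends to zero.

\section{Observer Design}

The scheme has two stages. On each window, the unknown motion is eliminated without any division. The resulting polynomials are then evaluated on complex-valued data and accumulated over the windows.

\subsection{Window Equations}
On window $k$, define the preintegrated quantities
\[
Q(\tau)=R\T(kT)R(kT+\tau),\quad \dot U=Qa,\quad \dot D=U,
\]
with $U(0)=D(0)=0$. They form the $5\times5$ solution of
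\begin{equation}\label{eqn:X}
\dot X=X(\Lambda_0+\Lambda(u)),\qquad X(0)=I_5,
\end{equation}
where
\[
X=\begin{bmatrix}Q&U&D\\0&1&\tau\\0&0&1\end{bmatrix},\quad
\Lambda(u)=\begin{bmatrix}\omega^\times&a&0\\0&0&0\\0&0&0\end{bmatrix},
\]
and the only nonzero entry of $\Lambda_0$ is a one in position $(4,5)$. Integrating \eqref{eqn:kin} shows that the state $x(kT)$ satisfies
\begin{equation}\label{eqn:con}
(R_cm_{il})^\times\Big(Q\T\big(q_i-\tau_lv-\tfrac12\tau_l^2\eta-D\big)-p_c\Big)=0
\end{equation}
for all $(i,l)\in\mathcal O_k$, with $Q$ and $D$ evaluated at $\tau_l$. We stack these affine equations as $C_kx(kT)-y_k=0$ and set
\[
W_k=C_k\T C_k,\quad \Delta_k=\det W_k,\quad \zeta_k=\adj(W_k)C_k\T y_k .
\]
On every window, $\Delta_k\ge0$ and $\zeta_k=\Delta_kx(kT)$. On an exciting window, $W_k\ge\mu_oI$, since $\|m_{il}\|\ge1$ and $R(kT+\tau)Q\T(\tau)=R(kT)$.

Let $f^{\rm h}(\zeta,\Delta)=\Delta^df(\zeta/\Delta)$ be the homogenization of an invariant $f$. It is a polynomial. Then
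\begin{equation}\label{eqn:AB}
A_k:=f^{\rm h}(\zeta_k,\Delta_k),\quad B_k:=\Delta_k^d\quad\text{satisfy}\quad A_k=\theta B_k ,
\end{equation}
even if $W_k$ is singular.

We call a polynomial in the entries of the matrices $X(\tau_l)$ and the image points $m_{il}$ of one window a \emph{window polynomial}. Both $A_k$ and $B_k$ are of this type. As polynomials, they depend on $k$ only through $\mathcal O_k$, and so they belong to a finite family.

\subsection{Landmark Position Estimation}
In this subsection, $b$ and the noise statistics are known. The estimator simulates an independent copy $(w',\beta',\varepsilon')$ of the noise $(w,\beta,\varepsilon)$ and forms
\begin{align}
d\hat Y&=dY-b\,dt+\jj(\beta'dt+dw'),\nonumber\\
\hat m_{il}&=(m_{il}+\varepsilon_{il})+\jj\varepsilon'_{il}. \label{eqn:imag}
\end{align}
On each window, it integrates the It\^o equation
\begin{equation}\label{eqn:Xhat}
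d\hat X=\hat X\big(\Lambda_0dt+\Lambda(d\hat Y)\big),\qquad \hat X(0)=I_5 .
\end{equation}
The quadratic variations of $w$ and $\jj w'$ cancel. Hence the It\^o and Stratonovich solutions agree, and \eqref{eqn:Xhat} is ordinary preintegration in complex arithmetic. For a window polynomial, $F_k$ denotes its value on the noise-free data and $\hat F_k$ its value at $(\hat X,\hat m)$.

\begin{lem}\label{lem:noise}
Let Assumption~\ref{as:bound} hold, and let the window polynomials $F_k$ belong to a finite family. Then $\E\hat F_k=F_k$ and
\begin{equation}\label{eqn:var}
\E\Big|\sum_{k=n_1}^{n_2-1}(\hat F_k-F_k)\Big|^2\le K\sigma^2(n_2-n_1)
\end{equation}
for all $n_1<n_2$. Moreover, $\frac1n\sum_{k<n}(\hat F_k-F_k)\to0$ almost surely.
\end{lem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

We propose the estimator
\begin{equation}\label{eqn:est}
\hat\theta_n=\frac{\sum_{k<n}\re\hat A_k}{\sum_{k<n}\re\hat B_k},
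\end{equation}
with $\hat\theta_n=0$ if the denominator vanishes. Only two running sums are carried from one window to the next. We can now state the main result.

\begin{thm}\label{thm:map}
Let Assumptions~\ref{as:bound} and~\ref{as:exc} hold, and let $b$ and the noise statistics be known. Then, for every noise level and every invariant $\theta$ of $\II$, the estimate $\hat\theta_n$ converges to $\theta$ almost surely, and
\begin{equation}\label{eqn:rate}
\E\min\{1,|\hat\theta_n-\theta|^2\}\le K\sigma^2/n,\qquad n\ge n_0 .
\end{equation}
\end{thm}
\begin{proof}
Every landmark of $\II$ is seen in an exciting window, so Assumption~\ref{as:bound} gives $|\theta|\le K$. All $B_k$ are nonnegative, and $B_k\ge\mu_o^{(3N+6)d}$ on exciting windows. Thus $\frac1n\sum_{k<n}B_k\ge c_0:=\kappa\mu_o^{(3N+6)d}$ for $n\ge n_0$. Put
\[
\epsilon_n=\frac1n\Big|\sum_{k<n}(\hat A_k-A_k)\Big|+\frac1n\Big|\sum_{k<n}(\hat B_k-B_k)\Big| .
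\]
If $\epsilon_n\le c_0/2$, the denominator in \eqref{eqn:est} is at least $c_0n/2$. By \eqref{eqn:AB}, we also have
\[
\Big|\sum_{k<n}\re(\hat A_k-\theta\hat B_k)\Big|\le(1+|\theta|)n\epsilon_n .
\]
It follows that $\min\{1,|\hat\theta_n-\theta|\}\le K\epsilon_n$, and this is trivial if $\epsilon_n>c_0/2$. By Lemma~\ref{lem:noise}, $\E\epsilon_n^2\le K\sigma^2/n$ and $\epsilon_n\to0$ almost surely.
\end{proof}

\begin{cor}\label{cor:map}
Let Assumption~\ref{as:bound} hold, and let $b$ and the noise statistics be known. Suppose that $p_1,p_2,p_3$ are known and non-aligned. Suppose also that each of finitely many further landmarks $i$ has three non-aligned predecessors $i_1,i_2,i_3<i$ such that $\{i_1,i_2,i_3,i\}$ satisfies Assumption~\ref{as:exc}. Then there are recursive estimates $\hat p_i$ that converge almost surely to $p_i$ and satisfy the analogue of \eqref{eqn:rate}, with $K$ depending also on the landmark geometry. The cost per window is linear in the number of landmarks.
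\end{cor}
\begin{proof}
Write $d_r=q_{i_r}-q_{i_1}$ for $r=2,3$. The three components of $\theta=[d_2,d_3,d_2\times d_3]\T(q_i-q_{i_1})$ are invariants. Therefore
\[
p_i=p_{i_1}+[\bar d_2,\bar d_3,\bar d_2\times\bar d_3]^{-\top}\theta,\quad \bar d_r=p_{i_r}-p_{i_1}.
\]
Define $\hat p_i$ by substituting the estimates on the right, and let $\hat p_i=0$ if the matrix is singular. This map is Lipschitz near the true values, so the claims follow from Theorem~\ref{thm:map} by induction on $i$. Each landmark requires one $18\times18$ matrix $W_k$ per window.
\end{proof}

\begin{rem}
Under the sampled PE condition of Lemma~\ref{lem:pe}, one can take $(i_1,i_2,i_3)=(1,2,3)$ for all $i$. The mapping result of \cite{wang} then holds under noise of any size. In a larger environment, Corollary~\ref{cor:map} only asks that each landmark be observed together with three that precede it. The bias $\beta$ is never estimated and need not be observable.
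\end{rem}

\begin{rem}
Up to taking real parts, \eqref{eqn:est} is an average of the window solutions $f(\hat\zeta_k/\hat\Delta_k)$ with weights $\hat\Delta_k^d$. The weights clear the denominators, which is what allows Lemma~\ref{lem:noise} to apply. The only division is performed after the noise has been averaged.
\end{rem}

\subsection{Unknown Biases and Pixel Variance}
The matrix $S_w$ is determined by the quadratic variation of $Y$. We now drop the knowledge of $b$ and $s$ as well. We assume only that $b$ lies in a known compact convex set $\BB$, that $s\le\bar s/2$ for a known $\bar s>0$, and that the law of $\beta$ is known. The constants may now depend on $\BB$ and $\bar s$.

For a set $\II_0$ of $N_0$ landmarks, consider the window polynomial
\[
J_k=\det\big([C_k,y_k]\T[C_k,y_k]\big).
\]
For real data, $J_k=\Delta_k\min_x\|C_kx-y_k\|^2\ge0$. Let $J_k(b')$ be its value for the exact image points and the input $u+b-b'$ in \eqref{eqn:X}. This is the noise-free residual for the trial bias $b'$, and $J_k(b)=0$.

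\begin{assum}\label{as:bias}
There is $\mu_b>0$ such that $\II_0$ satisfies Assumption~\ref{as:exc} when one counts only the exciting windows with $2|\mathcal O_k|>3N_0+6$ and
\[
J_k(b')\ge\mu_b\|b'-b\|^2,\qquad\forall b'\in\BB .
\]
\end{assum}

This is an additional hypothesis, but it concerns only the noise-free problem. For $\BB=\{b\}$, it just asks for one redundant pixel coordinate.

Let $\nabla^2$ be the Laplacian in the $2|\mathcal O_k|$ pixel coordinates. For trial values $(b',s')$, let $\hat F_k(b',s')$ be the polynomial $\exp(-s'\nabla^2/2)F_k$, evaluated at the measured points $m_{il}+\varepsilon_{il}$ and at the solution of \eqref{eqn:Xhat} with $b'$ in place of $b$. The exponential is a finite sum, and it performs the average over an imaginary pixel noise of variance $s'$. Define
\begin{align*}
\hat{\mathcal J}_n(b',s')&=\frac1n\sum_{k<n}\re\hat J_k(b',s'),\\
\hat s_n&=\min\Big\{s'\in[0,\bar s]:\min_{b'\in\BB}\hat{\mathcal J}_n(b',s')\le0\Big\},
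\end{align*}
with $\hat s_n=\bar s$ if the set is empty. Let $\hat b_n$ be a measurably chosen minimizer of $\hat{\mathcal J}_n(\cdot,\hat s_n)$ on $\BB$.

\begin{thm}\label{thm:blind}
In this setting, let Assumptions~\ref{as:bound} and~\ref{as:bias} hold. Let $\theta$ be an invariant of a set satisfying Assumption~\ref{as:exc}, and let $\hat\theta_n$ be given by \eqref{eqn:est} with $\hat A_k(\hat b_n,\hat s_n)$ and $\hat B_k(\hat b_n,\hat s_n)$. Then $(\hat b_n,\hat s_n,\hat\theta_n)\to(b,s,\theta)$ almost surely, and all three errors satisfy the analogue of \eqref{eqn:rate}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:blind}.
\end{proof}

The convergence statements of Corollary~\ref{cor:map} carry over with the same proof. This estimator is not recursive, since it involves a global search over $\BB\times[0,\bar s]$.

\section{Fundamental Limits}

\subsection{Optimality of the Rate}
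The order $\sigma^2/n$ cannot be improved when $s=\sigma^2$.

\begin{prop}\label{prop:rate}
Let $s>0$, and consider a scene as in Corollary~\ref{cor:map} with an unknown landmark $i$. For all large $n$, there is a second scene that differs only in $p_i$ and satisfies the assumptions with $2\bar c$ and $\mu_o/2$, such that every estimator based on $n$ windows has
\[
\E\min\{1,\|\hat p_i-p_i\|^2\}\ge cs/n
\]
in one of the two scenes.
\end{prop}
\begin{proof}
Move $p_i$ by a small distance $\epsilon$. The IMU data do not change. By Assumption~\ref{as:bound}, each image point and bearing changes by at most $K\epsilon$, so the assumptions persist. The Kullback--Leibler divergence between the two data laws is at most $K\epsilon^2n/s$. Choose $\epsilon=c\sqrt{s/n}$ so that it is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Hence the error is at least $\epsilon/2$ with probability at least $1/4$ in one of the scenes.
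\end{proof}

\subsection{Landmarks That Are Never Revisited}
In odometry, each landmark is tracked briefly and then lost. Altitude is not affected by the unobservable heading, and its increment is determined on each exciting window. A first-order error analysis therefore suggests a mean-square altitude error of order $n$ at every noise level. The next result shows that this is false.

Take $T=1$, $1/h\ge7$, $R_c=I_3$, $p_c=0$, $g=-e_1$, $b=0$, $\beta=0$ and $S_w=\diag(\sigma_\omega^2I_3,\sigma_a^2I_3)$. Let $\mathcal M(\bar c,\mu_o)$ be the class of scenes that start at rest with $(R,p)=(I_3,0)$ and satisfy Assumption~\ref{as:bound}, and in which each window is exciting for one landmark that is seen in no other window. Let $H(t)=e_1\T p(t)$ be the altitude.

\begin{thm}\label{thm:odo}
There exist $\bar c,\mu_o>0$ with the following property. For all $\sigma_a,s>0$, there is $\sigma_*$ such that, whenever $\sigma_\omega\ge\sigma_*$,
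\[
\lim_{n\to\infty}\frac1n\inf_{\hat H}\sup_{\mathcal M(\bar c,\mu_o)}\E|\hat H-H(n)|^2=\infty .
\]
The infimum is over all estimators that use the first $n$ windows and know the noise statistics.
\end{thm}
\begin{proof}
See Appendix~\ref{app:odo}.
\end{proof}

\begin{rem}
With the same sensors, Theorem~\ref{thm:map} recovers the height difference of two revisited landmarks at the rate $n^{-1/2}$. Theorem~\ref{thm:odo} says that the mean climb rate $H(n)/n$ cannot be estimated at this rate. In the first problem, the windows may be weighted by $\Delta_k^d$ because they share one unknown. In the second, they must all be counted equally. The theorem makes no claim about accurate gyros.
\end{rem}

\section{Conclusions}
For a bounded and sufficiently exciting motion that is independent of the noise, and with known correspondences, Gaussian sensor noise of known statistics places no limit on the accuracy of a monocular visual-inertial map. A recursive estimator converges to the true map at the optimal rate, whatever the noise intensity. A batch version also finds constant IMU biases and the pixel variance under a noise-free identifiability condition. For odometry with a very noisy gyro, the corresponding rate is unattainable.

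These results concern rates, and we report no numerical experiments. The constant $K$ can be very large, because the window polynomials have high degree, and we do not claim that the Cram\'er--Rao constant is attained. The IMU is modeled in continuous time. Random-walk biases, and feedback that correlates the motion with the noise, are not covered.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:pe}}\label{app:pe}
Fix $i$, and let $P(\tau)=x_i-\tau x_v-\frac12\tau^2x_\eta$. Let $M$ be the maximum of $\|P\|$ on $[0,T]$, attained at $\tau_*$. Markov's inequality for quadratic polynomials, applied in every direction, gives $\|\dot P\|\le8M/T$ on $[0,T]$.

Since $\mu\le\delta/h$, we have $T\ge16\delta$. Hence there is a block of $\delta/h$ consecutive frames with $|\tau_l-\tau_*|\le\delta$. Summing over the frames of this block in which $i$ is seen, the triangle inequality gives
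\begin{align*}
\Big(\sum_l\|\pi(z'_{il})P(\tau_l)\|^2\Big)^{1/2}
&\ge\sqrt\mu\,M-\sqrt{\frac{\delta}{h}}\,\frac{8\delta M}{T}\\
&\ge\tfrac12\sqrt\mu\,M .
\end{align*}
By equivalence of norms, $M^2\ge c_T(\|x_i\|^2+\|x_v\|^2+\|x_\eta\|^2)$ for some $c_T>0$ depending only on $T$. Summing over $i$ yields \eqref{eqn:exc} with $\mu_o=\mu c_T/4$.

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
Let $\nu=w+\jj w'$ and $\gamma=\beta+\jj\beta'$, so that $d\hat Y=(u+\gamma)dt+d\nu$. The only property of $u$ used below is that it is deterministic and bounded. In particular, it may be complex.

\emph{Step 1: moments.} Condition on $\gamma$, which is independent of $\nu$. For even $r$, It\^o's formula shows that the drift of $\|\hat X\|^r$ is at most $K(1+\|\gamma\|)\|\hat X\|^r$. Stopping and Gronwall's inequality give
\[
\E\big[\|\hat X(\tau)\|^r\mid\gamma\big]\le K\exp\Big(K\int_0^T\|\gamma\|\,dt\Big).
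\]
The right-hand side has bounded expectation, by Jensen's inequality and because $\gamma(t)$ is Gaussian. Variation of constants gives
\[
\hat X(\tau)-X(\tau)=\Big(\int_0^\tau\hat X\,\Lambda(\gamma\,dt+d\nu)\,X^{-1}\Big)X(\tau).
\]
The inequalities of H\"older and Burkholder--Davis--Gundy now imply $\|\hat X(\tau)-X(\tau)\|_r\le K\sigma$ for each fixed $r$. Also $\|\hat m_{il}-m_{il}\|_r\le K\sigma$, and the noise-free data are bounded. Expanding the polynomial, we obtain $\|\hat F_k-F_k\|_2\le K\sigma$.

\emph{Step 2: mean.} The law of $\varepsilon+\jj\varepsilon'$ is invariant under multiplication by $e^{\jj\varphi}$. Every nonconstant monomial in these variables therefore has mean zero. Conditioning on the IMU noise, we may replace $\hat m$ by $m$. Let $F[u]$ denote the value of the polynomial at $m$ and at the solution of \eqref{eqn:X} with input $u$.

Condition again on $\gamma$. Collect in a vector $Z(\tau)$ all monomials of degree at most $\deg F$ in the entries of the stopped processes $\hat X(\min\{\tau,\tau_l\})$. The matrix of complex-bilinear brackets of $\nu$ is $S_wt+\jj^2S_wt=0$. Hence It\^o's formula for $Z$ has no second-order term, and
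\[
dZ=\big(\mathcal L_0(\tau)dt+\mathcal L(\tau)[(u+\gamma)dt+d\nu]\big)Z .
\]
Here $\mathcal L_0$ and the linear map $\mathcal L$ are deterministic and piecewise constant, and the same equation with $\nu=0$ governs the monomials of \eqref{eqn:X} with input $u+\gamma$. By Step~1, the stochastic integral has conditional mean zero. Uniqueness for linear differential equations gives $\E[\hat F_k\mid\gamma]=F[u+\gamma]$.

For each path $\gamma$, the function $\lambda\mapsto F[u+\lambda\gamma]$ is entire, by the Peano--Baker series. On $|\lambda|=1$, it is bounded by $K\exp(K\int_0^T\|\gamma\|dt)$. Since $e^{\jj\varphi}\gamma$ has the law of $\gamma$, Fubini's theorem and the mean value property yield
\[
\E F[u+\gamma]=\E\,\frac1{2\pi}\int_0^{2\pi}F[u+e^{\jj\varphi}\gamma]\,d\varphi=F[u].
\]

\emph{Step 3: covariance.} Let $Z_k=\hat F_k-\E\hat F_k$, so that $\|Z_k\|_2\le K\sigma$. Let $\mathcal F_k$ be generated by all real and simulated noise before window $k$. By the Markov property, $\E[Z_k\mid\mathcal F_k]$ is a centered function of $\gamma(kT)$. In time $t$, the Ornstein--Uhlenbeck semigroup contracts centered functions in $L^2$ by the factor $e^{-t/\bar\tau}$, as their Hermite expansion shows. For $k'<k$, the variable $Z_{k'}$ is $\mathcal F_{k'+1}$-measurable, and so
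\[
|\E Z_k\bar Z_{k'}|\le K\sigma^2e^{-(k-k'-1)T/\bar\tau}.
\]
Summation gives \eqref{eqn:var}.

\emph{Step 4: almost sure convergence.} Let $S_n=\sum_{k<n}Z_k$. By \eqref{eqn:var},
\[
\E\sum_{r\ge1}\frac1{r^4}\Big(|S_{r^2}|^2+\sum_{r^2<n<(r+1)^2}|S_n-S_{r^2}|^2\Big)<\infty .
\]
The terms of this series thus tend to zero almost surely, and $S_n/n\to0$. The same argument applies to sums with values in a Hilbert space.

\subsection{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
Throughout, $n\ge n_0$. We call the windows counted in Assumption~\ref{as:bias} \emph{good}.

\emph{Step 1: uniform errors.} Averaging a polynomial over the real pixel noise applies $\exp(s\nabla^2/2)$ to it. Together with Step~2 of Appendix~\ref{app:noise}, this gives
\begin{equation}\label{eqn:mean}
\E\hat F_k(b',s')=\big(e^{(s-s')\nabla^2/2}F_k\big)[u+b-b'] .
\end{equation}
These means and their derivatives are bounded on bounded sets, uniformly in $k$.

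The function $\hat F_k(b',s')$ is polynomial in $s'$ and entire in $b'$. Indeed, let $\hat X_0$ solve \eqref{eqn:Xhat} with zero trial bias. It has determinant one. The solution for $b'$ is $\Psi\hat X_0$, where $\Psi$ solves the ordinary equation
\[
\dot\Psi=-\Psi\hat X_0\Lambda(b')\hat X_0^{-1},\qquad\Psi(0)=I_5 .
\]

For $F\in\{J,A,B\}$, consider the deviation of $\frac1n\sum_{k<n}\hat F_k(b',s')$ from its mean. Let $\epsilon_n$ be the largest of the suprema, on $\BB\times[0,\bar s]$, of these deviations and of their gradients. By the Cauchy estimates, $\epsilon_n$ is at most $K$ times the largest $L^2$ norm of the deviations on a fixed complex polydisc that contains this set in its interior. Steps~1 and~3 of Appendix~\ref{app:noise} do not need the noise $\varepsilon'$ and are uniform on the polydisc. Integrating their bound over the polydisc and applying Step~4, we find
\begin{equation}\label{eqn:unif}
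\E\epsilon_n^2\le K\sigma^2/n,\qquad\epsilon_n\to0\ \text{almost surely}.
\end{equation}

\emph{Step 2: sensitivity to pixel errors.} The true data minimize $J_k$, so $\nabla^2J_k\ge0$ there. We claim that $\nabla^2J_k\ge c$ on good windows.

Perturb the image points by $\xi=(\xi_{il})$, with $e_3\T\xi_{il}=0$. At the true state, the residual of \eqref{eqn:con} becomes $\Gamma\xi$, where
\[
(\Gamma\xi)_{il}=R_c(\xi_{il}\times\PC p_i).
\]
Since $\|\xi_{il}\times\PC p_i\|\ge\|\xi_{il}\|\,e_3\T\,\PC p_i$, the map $\Gamma$ is a bijection onto $V=\bigoplus(R_cm_{il})^\perp$ with singular values at least $1/\bar c$. The space $V$ has dimension $2|\mathcal O_k|$ and contains the range of $C_k$, whose dimension $3N_0+6$ is smaller. Let $\Pi$ be the orthogonal projector onto the complement of that range. Then
\[
J_k=\Delta_k\|\Pi\Gamma\xi\|^2+O(\|\xi\|^3).
\]
Hence $\nabla^2J_k=2\Delta_k\|\Pi\Gamma\|^2\ge2\mu_o^{3N_0+6}/\bar c^2$ at $\xi=0$.

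\emph{Step 3: the mean criterion.} Put $\mathcal J_n=\E\hat{\mathcal J}_n$. We show that, for some $c,c_1>0$ and all $b'\in\BB$,
\begin{align}
\mathcal J_n(b',s)&\ge c\|b'-b\|^2,\quad\mathcal J_n(b,s)=0,\label{eqn:J1}\\
\mathcal J_n(b,s')&\le-c(s'-s),\quad s\le s'\le s+c_1,\label{eqn:J2}\\
\mathcal J_n(b',s')&\ge c(s-s'),\quad0\le s'\le s.\label{eqn:J3}
\end{align}
Assumption~\ref{as:bias} and \eqref{eqn:mean} give \eqref{eqn:J1}. Expanding \eqref{eqn:mean} to first order in $s'-s$ and using Step~2 gives \eqref{eqn:J2}.

For \eqref{eqn:J3}, let $\lambda=s-s'$. Let $P(\xi)\ge0$ be the value of $J_k$ for the input $u+b-b'$ and the image points $m+\xi$. By \eqref{eqn:mean}, the mean of $\hat J_k(b',s')$ is $\E P(\sqrt\lambda\,\xi)$ with $\xi$ standard Gaussian. As $P\ge0$, this is the Gaussian $L^1$ norm of $P(\sqrt\lambda\,\cdot)$. The degree and the number of variables are bounded, so equivalence of norms gives
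\[
\E P(\sqrt\lambda\,\xi)\ge c\big(P(0)+\lambda|\nabla^2P(0)|\big).
\]
Consider a good window. If $b'$ is within a fixed small distance of $b$, then $\nabla^2P(0)\ge c$ by Step~2 and uniform continuity. Otherwise, $P(0)\ge c\ge c\lambda/\bar s$ by Assumption~\ref{as:bias}. In both cases the window contributes at least $c\lambda$. The other windows contribute nonnegative terms, which proves \eqref{eqn:J3}.

\emph{Step 4: conclusion.} Suppose that $\epsilon_n$ is below a sufficiently small constant. By \eqref{eqn:J3}, $\hat{\mathcal J}_n(\cdot,s')$ is positive on $\BB$ for $s'<s-\epsilon_n/c$. By \eqref{eqn:J2}, $\hat{\mathcal J}_n(b,s+\epsilon_n/c)\le0$. Therefore $|\hat s_n-s|\le\epsilon_n/c$.

Next, $\hat{\mathcal J}_n(\hat b_n,\hat s_n)\le\hat{\mathcal J}_n(b,\hat s_n)$. Using \eqref{eqn:J1}, the convexity of $\BB$ and the bound on the mixed derivatives of $\mathcal J_n$, we obtain
\begin{align*}
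c\|\hat b_n-b\|^2&\le\mathcal J_n(\hat b_n,s)-\mathcal J_n(b,s)\\
&\le(\epsilon_n+K|\hat s_n-s|)\,\|\hat b_n-b\| .
\end{align*}
Thus $\|\hat b_n-b\|\le K\epsilon_n$. The averages of $\hat A_k(\hat b_n,\hat s_n)$ and $\hat B_k(\hat b_n,\hat s_n)$ are then within $K\epsilon_n$ of those of $A_k$ and $B_k$. The proof of Theorem~\ref{thm:map} gives $|\hat\theta_n-\theta|\le K\epsilon_n$. In all cases, each error, truncated at one, is at most $K\epsilon_n$, and \eqref{eqn:unif} completes the proof.

\subsection{Proof of Theorem~\ref{thm:odo}}\label{app:odo}
The idea is that, in free fall and with all landmarks at infinity, only the gyro can tell up from down. Such scenes are not in $\mathcal M$. We reach their data laws from $\mathcal M$ by analytic continuation.

\emph{Step 1: admissible scenes.} Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,3h]$ and $1$ on $[4h,\infty)$. Consider vertical motions $p=He_1$ with attitude $R=\exp(\alpha e_3^\times)$, where
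\[
\alpha(k+\tau)=\alpha(k)+\pi\iota_k\phi(\tau),\qquad\iota_k\in\{0,1\}.
\]
Thus $\iota_k=1$ turns the body upside down about its horizontal optical axis. Place the landmark of window $k$ at $H(k)e_1+e_3/\vartheta$, and let it be seen in all frames of that window. The noise-free data are
\begin{align}
\omega&=\pi\iota_k\dot\phi\,e_3,\qquad a=(\ddot H+1)R\T e_1,\nonumber\\
m&=e_3-\vartheta\,(H(t)-H(k))R\T e_1 .\label{eqn:data}
\end{align}

The base scene has $\vartheta=1$ and $H_0(k+\tau)=k+\phi(\tau)$. Its inertial bearing is parallel to $(-\phi,0,1)$, whatever the flips $\iota_k$. If a quadratic curve $P$ is parallel to this vector in every frame, then $P_2=0$, and $P_1=0$ because it vanishes in the first four frames. Then $P_3$ vanishes in the next three frames, so $P=0$. Hence \eqref{eqn:exc} holds. Choose $\bar c$ and $\mu_o$ so that the base scene satisfies the assumptions with $\bar c/2$ and $2\mu_o$, for all flips.

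\emph{Step 2: two families of blocks.} Fix $L\ge1$ and consider a block of $4L+1$ windows. Let $H_*$ start at rest at zero, with $\ddot H_*=1+1/(2L)$ in the first and last $L$ windows and $\ddot H_*=-1$ in between. It ends at rest. Put
\[
H_\pm(t)=H_*(t)\pm\phi(t-2L).
\]
Flips occur only in the two stretches of $L$ windows on either side of the central window. In each stretch, they are drawn independently and uniformly from the patterns with an even sum for the sign $+$, and with an odd sum for the sign $-$. For $\lambda\in\R$, take
\[
H=(1-\lambda)H_0+\lambda H_\pm,\qquad\vartheta=1-\lambda .
\]
By continuity, all these blocks are admissible for $\lambda\in[0,\lambda_0]$, with some $\lambda_0=\lambda_0(L)>0$. They start and end at rest with $R=I_3$, so they can be concatenated. The altitude gains for the two signs differ by $2\lambda$.

The data \eqref{eqn:data} are polynomial in $\lambda$ and define Gaussian laws for every real $\lambda$. Let $\mathbb P_0$ be the law for the base block without flips. By the Cameron--Martin formula, each of these laws has a density with respect to $\mathbb P_0$. The squared $L^2(\mathbb P_0)$ norm of the density is $e^{\rho^2}$, where $\rho$ is the distance of the data from the base data, normalized by the noise. The density extends holomorphically to complex $\lambda$ as an element of $L^2(\mathbb P_0)$.

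Let $G(\lambda)$ be the density for the sign $+$ minus the density for the sign $-$, each averaged over its flips. Norms of densities below are in $L^2(\mathbb P_0)$.

\emph{Step 3: the value $\lambda=1$.} Here $m=e_3$. The accelerometer reads zero in the two stretches, and it reads $(\pm\ddot\phi)(\pm e_1)=\ddot\phi\,e_1$ in the central window. In the outer windows $R=I_3$. The camera and accelerometer data thus depend neither on the sign nor on the flips. Their density has norm at most $e^{K_1(4L+1)}$, with $K_1$ independent of $L$ and $\sigma_\omega$.

In one window, the gyro density is $1$ without a flip, and some $\ell$ with a flip. We have $\|\ell\|^2=e^{\rho^2}$ with $\rho^2=\pi^2\sigma_\omega^{-2}\int\dot\phi^2$. Put $\ell_\pm=(1\pm\ell)/2$, so that
\[
\|\ell_+\|^2=(e^{\rho^2}+3)/4,\qquad\|\ell_-\|^2=(e^{\rho^2}-1)/4 .
\]
On one stretch, the even and odd patterns give the densities $\ell_+^{\otimes L}+\ell_-^{\otimes L}$ and $\ell_+^{\otimes L}-\ell_-^{\otimes L}$. The gyro factor of $G(1)$ is therefore
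\[
2\big(\ell_+^{\otimes L}\otimes\ell_-^{\otimes L}+\ell_-^{\otimes L}\otimes\ell_+^{\otimes L}\big).
\]
It follows that $\|G(1)\|\le(4e^{5K_1}\|\ell_+\|\|\ell_-\|)^L$. As $\sigma_\omega\to\infty$, $\|\ell_-\|\to0$ and $\|\ell_+\|\to1$. We can thus choose $\sigma_*$, independently of $L$, such that $\|G(1)\|\le2^{-L}$ for $\sigma_\omega\ge\sigma_*$.

\emph{Step 4: continuation.} A continuous linear functional on $L^2(\mathbb P_0)\oplus\R$ that vanishes at $(G(\lambda),2\lambda)$ for all $\lambda\in[0,\lambda_0]$ also vanishes at $\lambda=1$, by analyticity. So $(G(1),2)$ lies in the closed span of these pairs.

Approximating it by a finite combination, we obtain a signed measure $\varrho$ of total mass zero on finitely many \emph{admissible} blocks. The integral of the data density against $\varrho$ is a function $G_\varrho$ with $\|G_\varrho\|\le2^{1-L}$. The integral of the altitude gain is at least $1$.

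\emph{Step 5: testing.} Let $r=\lfloor n/(4L+1)\rfloor$ and $\epsilon=2^L/(8\sqrt r)$. Let $\delta_0$ be the point mass at the base block without flips, and let $M_\varrho$ be the mass of $|\varrho|$. For large $n$, we have $\epsilon M_\varrho\le1/2$, and
\[
(1-\epsilon M_\varrho)\delta_0+\epsilon(|\varrho|\pm\varrho)
\]
are two probability measures. Draw $r$ blocks independently from one of them, and continue with the base scene. This defines two priors on $\mathcal M$.

For one block, the two data densities are at least $1/2$ and differ by $2\epsilon G_\varrho$. Their $\chi^2$ divergence is at most $8\epsilon^2\|G_\varrho\|^2\le1/(2r)$. The Kullback--Leibler divergence of the complete data is then at most $1/2$, and so is the total variation distance, by Pinsker's inequality.

The prior means of $H(n)$ differ by at least $2\epsilon r=4\Theta$, where $\Theta=2^L\sqrt r/16$. For fixed $L$, the prior variances are $O(\epsilon r)=o(\Theta^2)$, because a block differs from the base block with probability $O(\epsilon)$.

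Use $\hat H$ to decide which prior mean is nearer. Under one of the priors, this test fails with probability at least $1/4$. When it fails, and $H(n)$ is within $\Theta$ of its prior mean, we have $|\hat H-H(n)|\ge\Theta$. By Chebyshev's inequality, the worst-case mean-square error is at least $(1/4-o(1))\Theta^2$. The lower limit in Theorem~\ref{thm:odo} is thus at least
\[
\frac{4^L}{1024\,(4L+1)} .
\]
Since $L$ is arbitrary, the proof is complete.

\end{document}
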